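# MTS with Bandit Access to Multiple Predictors: Regret Below $\mathrm{OPT}^{2/3}$ with Optimal Dependence on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for a Metrical Task System of diameter $D$ is given $\ell$ heuristics. It may query one of them per step, and learning a heuristic's cost in a step takes $m$ consecutive queries. Coşa and Eliáš (2025) obtained regret $O((D\ell\ln\ell)^{1/3}m^{2/3}\mathrm{OPT}^{2/3})$ when the cost $\mathrm{OPT}$ of the best heuristic is known. Without this knowledge, we obtain regret
$$O\big((D\ell m)^{1/3}\,\mathrm{OPT}^{2/3}/\ln^{1/3}(2+\mathrm{OPT}/D)\big)+D(\ell m)^{O(1)}.$$
For fixed $D,\ell,m$, this is $o(\mathrm{OPT}^{2/3})$, however long the input is. A new lower bound shows that the exponent of $m$ is optimal. It matches the upper bound up to a constant factor, logarithm included, when $\ell\le m$ and $\mathrm{OPT}/D$ is a large fixed power of $m$.

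## 1 Introduction

In a *Metrical Task System* (MTS) (Borodin et al., 1992), an algorithm moves in a metric space $(M,d)$, starting at $s_0$. In each step it is shown a cost function $c\colon M\to[0,\infty]$ and chooses a state. It pays the distance travelled plus the cost of that state. Caching and $k$-server are special cases. Worst-case guarantees for MTS are weak, which makes heuristics trained on particular kinds of input attractive.

**Combining heuristics.** Given heuristics $H_1,\dots,H_\ell$, let $\mathrm{OPT}$ be the cost of the best of them on the current input. We seek an online algorithm with small *regret* $\mathbb E[\mathrm{ALG}]-\mathrm{OPT}$.

**Full-feedback setting.** If all heuristics are visible at all times, algorithms for expert advice give regret of order $\sqrt{\mathrm{OPT}}$ (Blum and Burch, 2000).

**Bandit-feedback setting.** Coşa and Eliáš (2025) introduced *$m$-delayed bandit access*. Only one heuristic can be queried per step, and it reports its state only if it received all of the last $m-1$ queries, including the current one. For diameter $D$ and $D\ell m=o(\mathrm{OPT}^{1/3})$, they proved the regret bound
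$$O\big((D\ell\ln\ell)^{1/3}m^{2/3}\,\mathrm{OPT}^{2/3}\big).\tag{1}$$
Their tuning uses $\mathrm{OPT}$. Without it, they lose a factor $R^{2/3}$, provided that some heuristic is $R$-competitive against the offline optimum. Their lower bound is $\tilde\Omega((D\ell)^{1/3}\mathrm{OPT}^{2/3})$. This leaves open whether $\mathrm{OPT}^{2/3}$ is the true order of the regret, how the regret grows with $m$, and whether $\mathrm{OPT}$ must be known.

### 1.1 Our Results

All constants in our asymptotic notation are absolute.

**Theorem 1.1.** *Let $\ell,m\ge2$. There is an algorithm with $m$-delayed bandit access to $\ell$ heuristics, tuned using only $D,\ell,m$, which on every MTS input of diameter $D$ satisfies*
$$\mathbb E[\mathrm{ALG}]\le \mathrm{OPT}+O\!\left(\frac{(D\ell m)^{1/3}\,\mathrm{OPT}^{2/3}}{\ln^{1/3}(2+\mathrm{OPT}/D)}\right)+D(\ell m)^{O(1)}.$$

The leading term is smaller than (1) by a factor $(m\ln\ell\,\ln(\mathrm{OPT}/D))^{1/3}$. No heuristic has to be competitive.

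**Theorem 1.2.** *Let $\ell\ge2$ and $m\ge5$, and let $T\ge(\ell m)^2$ be one less than a power of two. For every algorithm with $m$-delayed bandit access, there are an input on a uniform metric of diameter $D$ and $\ell$ heuristics such that $DT\le\mathrm{OPT}\le DmT$ and*
$$\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}+\Omega\!\left(\frac{(D\ell m\ln m)^{1/3}\,\mathrm{OPT}^{2/3}}{\ln^{2/3}(\mathrm{OPT}/D)}\right).$$

The two leading terms differ by a factor $(\ln(\mathrm{OPT}/D)/\ln m)^{1/3}$. If $\ell\le m$ and $T$ is of the order of a large fixed power of $m$, this factor is constant and the additive term is negligible. Thus Theorem 1.1 is optimal as a bound valid for all parameters.

For constant $m$, a logarithmic gap remains. The exponent in our additive term is large, so (1) can be better when $\mathrm{OPT}$ is small.

### 1.2 Related Work

Antoniadis et al. (2023) combined MTS predictors in an easier bandit model, where predictors report their movement costs. For the present model, the bounds of Coşa and Eliáš are the best we know of; see also the survey of Zhao et al. (2026). As in both papers, we take greedy steps while the followed heuristic is out of sight.

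For bandits with switching costs over $T$ rounds, Arora et al. (2012) proved regret $O(T^{2/3})$, and Dekel et al. (2014) proved a lower bound $\Omega(T^{2/3}/\log T)$. Gan (2026) recently found the exact rate, $(T/\log T)^{2/3}$.

We use two ideas from Gan's work. One is to compare the two sides of a switch at many scales. The other is that resampling after large losses creates a negative regret term. Gan's blocks and scales are measured in time, and the resulting bound is in terms of $T$. It does not give Theorem 1.1, since an MTS input can be arbitrarily longer than $\mathrm{OPT}$.

Our other ingredients are Tsallis regularization (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) and randomized ski rental (Karlin et al., 1994; Purohit et al., 2018). The lower bound exponentiates the random walk of Dekel et al., which gives a multiplicative cascade of the kind studied by Kahane and Peyrière (1976).

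## 2 Notation and Preliminaries

We keep the conventions of Coşa and Eliáš. The input and the heuristics are fixed in advance. The algorithm sees each cost function before moving. Every heuristic pays at most $2D$ per step.

**Greedy steps.** A *greedy step from a base $b$* serves $c$ at a minimizer of $d(b,s)+c(s)$ and returns to $b$. Extra moves like this return can be shortcut by the triangle inequality. A greedy step costs at most $6D$. If $b$ is an earlier state of $H_i$, it also costs at most twice what $H_i$ has paid since then, including the current step.

**Rounds and parameters.** A *round* consists of $m$ steps, and we pad the last round with zero costs. Except in Section 4, we scale so that $2mD=1$. A heuristic then pays at most $1$ per round.

The algorithm works in *stages*. A stage has a guess $L\ge L_0:=(\ell m)^{C_0}$ and parameters
$$n=\ln L,\quad \epsilon=\Big(\frac{\ell}{nL}\Big)^{1/3},\quad p=\frac{\epsilon}{(\ell m)^3},\quad \eta=\frac{n\epsilon^2}{\sqrt\ell},\quad \beta=\frac{10^9}{n},\quad N=\lceil5\log_2L\rceil.$$
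The constant $C_0$ is chosen last. We may therefore assume that $\beta\le1$, $N\le 8n$ and $n/4\le\ln(1/\epsilon)\le n/2$. We may also assume that
$$C(\ell mn)^C\le\epsilon^{-c}\tag{2}$$
for each of the finitely many pairs of absolute constants $c,C>0$ needed below.

**Probe schedules.** Fix losses $f_t\in[0,1]^\ell$. A *schedule* $\omega$ treats the rounds $t\ge3$ independently. For each $j\in[\ell]$, with probability $p$, round $t$ is *marked* with $j$ and a uniform $U_t\in[0,1]$. With probability $1-\ell p$ it is unmarked.

A round is *clear* if no other round within distance two is marked. A clear unmarked round is *counted*. A clear round marked with $j$ is a *probe* of $j$, and it *succeeds* if $U_t<f_t(j)$. We write $\omega^{-t}$ for $\omega$ with round $t$ unmarked.

**Observation 2.1.** *Suppose that $j$ has loss $F$ in a fixed interval of rounds $t\ge3$. The number $\nu$ of its successful probes there satisfies $\mathbb E\nu\le pF$ and, for $z\ge F$,*
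$$\Pr[\nu=0]\le e^{-pF/10},\qquad \Pr[\nu\le pF/20]\le e^{-pF/80},\qquad \Pr[\nu\ge2pz]\le e^{-pz/3}.$$
*This remains true if earlier rounds are conditioned to be unmarked.*

*Proof.* The number $\nu$ is at most a sum of independent indicators with total mean $pF$. Some residue class modulo 5 carries loss at least $F/5$. Successes in that class are independent, with probabilities at least $pf_t(j)/2$. Apply Chernoff bounds. ∎

**Basic learning algorithm.** Let $\mathcal K$ be the set of distributions on $[\ell]$ with all entries at least $\epsilon/\ell^2$. Let
$$\mathcal D(w,x)=\sum_j\big(\sqrt{w(j)}-\sqrt{x(j)}\big)^2\big/\sqrt{x(j)}$$
be the Bregman divergence of $-2\sum_j\sqrt{x(j)}$. We use mirror descent with a delay of one. The distributions $x_1,x_2$ are uniform, and
$$x_{e+2}=\arg\min_{w\in\mathcal K}\ \eta\langle g_e,w\rangle+\mathcal D(w,x_{e+1}).\tag{3}$$

**Lemma 2.2.** *Suppose that $\eta\sqrt{x_{e+1}(j)}\,|g_e(j)|\le1/2$ for all $e,j$. Put $v_e=\sum_jx_{e+1}(j)^{3/2}g_e(j)^2$. Then $\mathcal D(x_{e+1},x_{e+2})\le2\eta^2v_e$, and for every $u\in\mathcal K$,*
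$$\sum_e\langle g_e,x_e-u\rangle\le2\sqrt\ell/\eta+6\eta\sum_ev_e.$$

The standard proof is in Appendix A.

## 3 Algorithm for $m$-Delayed Bandit Access to Heuristics

### 3.1 Basic Approach and Comparison to Previous Works

Coşa and Eliáš learn by probing heuristics at random times. During a probe, the algorithm may pay $m$ times the cost of the heuristic it follows. We probe rarely and learn mostly from switches. This requires three changes.

- **Switches are triggered by loss.** We resample after paying about $1/\epsilon$. If the likely heuristics accumulate loss at noticeably different speeds, this rule alone gains enough to pay for a crude estimate.
- **Past loss claims future loss.** Each unit of loss we pay claims some future loss of another heuristic. Claims can be measured after a switch to that heuristic, and probes estimate only the unclaimed remainder. Averaging over $\Theta(\ln L)$ scales reduces the variance by a factor $\ln L$.
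- **The input supplies a clock.** Claims refer to deadlines that must not depend on which heuristic we follow. We obtain them from a clock with polynomially many values. If much loss accumulates while this clock stands still, the MTS algorithm avoids paying most of it.

### 3.2 Description

We first describe a learner for an abstract game. The game has fixed losses $f_t\in[0,1]^\ell$, which are eventually zero. It also has a fixed nondecreasing *clock* $\kappa(t)\in\{0,\dots,2^N-1\}$, revealed online. A *cell* is a maximal interval of rounds on which $\kappa$ is constant. Put $F(j)=\sum_tf_t(j)$.

> **Algorithm 1: Learning dynamics.** Draw a schedule $\omega$. Perform runs $e=1,2,\dots$ as follows, starting in round 3.
> 1. Draw an arm $i_e\sim x_e$.
> 2. In each counted round $t$, suffer $f_t(i_e)$ and toss a coin with heads probability $\epsilon f_t(i_e)$.
> 3. Stop in the first round $\tau$ with heads or a successful probe.
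> 4. If $e\ge2$, compute $g_{e-1}$ by (6) and $x_{e+1}$ by (3). Start the next run in round $\tau+3$.

The last run never stops, and we set $\tau=\infty$ for it. The *surplus* of a run is
$$Z=\sum_{\text{cells}}\big(\text{loss suffered by the run in the cell}-\epsilon^{-1/2}\big)_+.$$
Let $\mathcal X$ be the total loss suffered, $\mathcal Z$ the total surplus, and $\mathcal R$ the number of runs.

**The potential.** Consider a run that starts in round $t_0$ with arm $i$. Let $\sigma\le\infty$ be the first successful probe from $t_0$ on. Put $y_t(j)=f_t(j)$ if $t_0\le t<\sigma$ and $t$ is counted, and $y_t(j)=0$ otherwise. Define
$$Y_t(j)=\sum_{t'\le t}y_{t'}(j),\qquad X_t=Y_t(i),\qquad \pi_t=\prod_{t'\le t}(1-\epsilon y_{t'}(i)).$$
These quantities do not depend on the run's coins. The run suffers $X_\tau$. With $\epsilon'=\epsilon(1+\epsilon)$, we have $e^{-\epsilon'X_t}\le\pi_t\le e^{-\epsilon X_t}$.

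Fix an arm $j$ and write $Y_t=Y_t(j)$. For $s\in(0,X_\infty]$, let $\kappa^*(s)$ be the clock value in the first round with $X_t\ge s$. A *scale* is a power of two $S\in[\epsilon^{-0.8},\epsilon^{-0.9}]$. For $S<s\le X_\infty$, let $J$ be the smallest dyadic range of clock values containing $\kappa^*(s-S)$ and $\kappa^*(s)$. The end of $J$ serves as a deadline, and the loss of $j$ at that deadline is
$$Q_S(s)=\sup\{Y_t:\kappa(t)\le\max J\}.$$

Fix a smooth $\psi\colon\mathbb R\to[0,1]$ supported in $[0,14]$ and equal to $1$ on $[1,13]$. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Set
$$W_S(X,Y)=\frac\beta S\int_{S<s\le X_\infty}\psi\Big(\frac{X-s}S\Big)\,\psi\Big(\frac{Q_S(s)-Y}S\Big)\,ds,\qquad W=\sum_SW_S,$$
$$r(X,Y)=\int_0^{1/\epsilon}\chi\big(W(X,Y+z)\big)(1-\epsilon z)\,dz.$$
Informally, $r$ is the amount of future loss of $j$ that is currently claimed.

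**The estimator.** Define
$$\begin{aligned}A_t&=r(X_t,Y_{t+2})-r(X_{t-1},Y_{t+2})-y_t(i),\\ B_t&=r(X_{t-3},Y_t)-r(X_{t-3},Y_{t-1})+y_t(j),\end{aligned}\tag{4}$$
and
$$G(j)=\begin{cases}\dfrac{A_\tau}{\epsilon y_\tau(i)}-r(X_\tau,Y_{\tau+2})&\text{if the run stops by heads},\\[2mm] \dfrac{1-\ell p}{pf_\tau(j)}\,B_\tau(\omega^{-\tau})&\text{if it stops at a probe of }j,\\[2mm] 0&\text{otherwise.}\end{cases}\tag{5}$$
In $B_\tau(\omega^{-\tau})$, everything is recomputed for the schedule $\omega^{-\tau}$, including $\sigma$ and $r$. We write $G_e$ for the vector belonging to run $e$.

The *opening* of a run consists of its counted rounds before $\sigma$, up to and including the first round with $X_t\ge2/\epsilon$. Given $\omega$ and the arm, the probability of no heads in the opening is a product $\varpi\ge e^{-3}$. Put
$$g_e(j)=\frac{\mathbf 1[i_{e+1}=j\text{ and run }e+1\text{ has no heads in its opening}]}{x_{e+1}(j)\,\varpi_{e+1}}\;G_e(j),\tag{6}$$
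with $g_e=0$ for the last run.

This vector is available in time. The value $r(X_t,Y_{t'})$ depends on arm $i$ only up to round $t$. It depends on arm $j$ only through the numbers $Q_S(s)-Y_{t'}$, clipped to $[0,2/\epsilon]$. Moreover, the round $\sigma$ used in either case of (5) is the round $\sigma$ of the next run. So if run $e+1$ stops in round $\tau'$, then $g_e$ is determined by the arms and coins of the two runs, the clock up to $\tau'$, the marks up to $\tau'+2$, and the following feedback:

- **(F1)** the losses suffered;
- **(F2)** the value $f_t(j)$ at each probe of $j$;
- **(F3)** if a run stops at a probe of $j$ and the next arm is $j$, the values $f_t(j)$ for those $t\in\{\tau+1,\tau+2\}$ that are counted in $\omega^{-\tau}$.

We now turn the learner into an MTS algorithm. Rounds are numbered from the start of the stage.

> **Algorithm 2: Producing a solution for one stage.**
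> 1. *Survey.* Apply a second, independent schedule to the round costs of the heuristics. A heuristic is *alive* until its $\lceil50pL\rceil$-th successful survey probe. The stage ends when every heuristic has at least $pL$ successes, or when the input ends.
> 2. *Losses.* Arm $j$ is represented by $H_j$ while $H_j$ is alive, and afterwards by the alive heuristic of smallest index. Let $f_t(j)$ be the representative's cost in round $t$. Within distance two of a survey probe, and after the stage, set $f_t=0$ instead.
> 3. *Clock.* A simulated *fallback* takes greedy steps from a base, initially $s_0$. After each survey probe of the alive heuristic of smallest index, it moves its base to that heuristic's state. Let $\kappa(t)$ be the integer part of its cost through round $t$, capped at $2^N-1$.
> 4. *Queries.* Run Algorithm 1. The *held* heuristic is the representative of the current arm, where a new arm is current from round $\tau+1$. For a probe of either schedule in round $t$, query its target throughout rounds $t-1$ and $t$. Skip the learner's probes within distance two of a survey probe. In all other rounds, query the held heuristic.
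> 5. *Main solution.* A simulated *main solution* goes to the state of the held heuristic whenever a query returns it. Otherwise it takes a greedy step from the last such state, initially the starting position.
> 6. *Actual moves.* A *phase* is a maximal interval of steps on which the fallback's cost, including the current step, has the same integer part. For each phase, draw $\zeta$ with $\Pr[\zeta\le z]=\epsilon(e^{z/4}-1)$ on $[0,z_0]$, where $z_0=4\ln(1+1/\epsilon)$. Follow the main solution while its cost in the phase, including the current step, is at most $\zeta$. Then follow the fallback until the phase ends, and rejoin the main solution.

The survey alone determines $f$, $\kappa$ and the end of the stage. Conditionally on it, Algorithm 1 therefore plays a fixed game. Let $\mathrm{OPT}_L$ be the smallest cost of a heuristic within the stage.

**Lemma 3.1.** *Algorithm 2 supplies the feedback (F1)–(F3). Moreover:*

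*(a) $\mathbb E\sum_jF(j)=O(\ell^2L)$, $\ \mathbb E\min_jF(j)=O(L)$, and $\mathbb E\min_jF(j)\le\mathbb E\,\mathrm{OPT}_L+O(1)$.*

*(b) The expected cost of the stage is at most $(1+\epsilon)\mathbb E\mathcal X-\mathbb E\mathcal Z+O(\mathbb E\mathcal R+\epsilon L)$.*

The proof is in Appendix A.

### 3.3 Analysis

In Lemmas 3.2–3.6, we fix the game and consider one run. We condition on the earlier runs and on the marks before its first round $t_0$. This fixes the run's distribution $x$. Rounds $t_0-2$ and $t_0-1$ are unmarked. The later marks have their original law and are independent of $i\sim x$.

**Lemma 3.2.** *For all $\omega,i,j$, the potential has the following properties.*

*(a) $r(0,Y)=r(X,Y_\infty)=0$ and $0\le r\le O(\epsilon^{-0.9})$.*

*(b) $|\partial_1r|=O(1)$, and all second derivatives of $r$ are $O(\epsilon^{0.8})$.*

*(c) $0\le1+\partial_2r(X,Y)\le\mathbf 1[W(X,Y)<1]+O(\epsilon^{0.1})\le2$.*

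*(d) The function $\rho(s)=r(s,s)$ satisfies $\int_0^\infty e^{-\epsilon s}\rho'(s)^2\,ds=O(1/(n\epsilon))$.*

*Proof.* Every derivative of $W_S$ of order $k\in\{0,1,2\}$ is $O(\beta S^{-k})$. Its $L^1$ norm in the variable $Y$ is $O(\beta S^{1-k})$. Put $W_{>S}=\sum_{S'>S}W_{S'}$ and write $\chi(W)=\sum_S\Phi_S$, where
$$\Phi_S=\chi(W_{>S}+W_S)-\chi(W_{>S})=W_S\int_0^1\chi'(W_{>S}+uW_S)\,du.$$
The last integral has derivatives of order $k$ bounded by $O(S^{-k})$. Hence $\Phi_S$ obeys the same $L^1$ bounds as $W_S$. This gives a decomposition $r=\sum_Sr_S$ in which
$$\text{every derivative of }r_S\text{ of order }k\le2\text{ is }O(\beta S^{1-k}).\tag{7}$$
Summing over the $O(n)$ scales proves the bounds in (a) and (b). The identities in (a) follow from the support of $\psi$ and from $Q_S(s)\le Y_\infty$.

Integration by parts gives
$$\partial_2r(X,Y)=-\chi(W(X,Y))+\epsilon\int_0^{1/\epsilon}\chi(W(X,Y+z))\,dz.$$
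The integral is $O(\epsilon^{-0.9})$, which proves (c).

For (d), put $\rho_S(s)=r_S(s,s)$, so that $\rho_S(0)=0$. For $S\le S'$, we use (7) and $\epsilon\le1/S'$ to get
$$\Big|\int_0^\infty e^{-\epsilon s}\rho_S'\rho_{S'}'\Big|=\Big|\int_0^\infty e^{-\epsilon s}\rho_S\,(\rho_{S'}''-\epsilon\rho_{S'}')\Big|=O\Big(\frac{\beta^2S}{\epsilon S'}\Big).$$
The sum over all pairs of scales is $O(n\beta^2/\epsilon)=O(1/(n\epsilon))$. ∎

In particular,
$$|A_t|=O(y_t(i)),\qquad0\le B_t\le2y_t(j),\qquad|G(j)|=O(1/p).\tag{8}$$

**Lemma 3.3.** *For fixed $i$ and $j$, we have $\mathbb E\,G(j)=\mathbb E[Y_{\tau+2}(j)-X_\tau]$. Also $\mathbb E\,G(j)^2\le2\,\mathbb EV+O(\epsilon^{-1.8})$, where*
$$V=\frac1\epsilon\sum_{t:\,y_t(i)>0}\pi_{t-1}\frac{A_t^2}{y_t(i)}+\frac1p\sum_t\pi_{t-3}B_t.$$

*Proof.* The terms in (4) telescope:
$$\sum_{t\le\tau}A_t+\sum_{t\le\tau+2}B_t-r(X_\tau,Y_{\tau+2})=Y_{\tau+2}-X_\tau.\tag{9}$$
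Given $\omega$, the two sums have expectations $\sum_t\pi_{t-1}A_t$ and $\sum_t\pi_{t-3}B_t$. By Lemma 3.2(a), the term $r(X_\tau,Y_{\tau+2})$ vanishes unless the run stops by heads. It stops by heads in round $t$ with probability $\pi_{t-1}\epsilon y_t(i)$. So the first case of (5) accounts for the first and third terms of (9).

The run stops at a probe of $j$ in round $t$ exactly when three things happen:

1. Round $t$ is marked with $j$, and $U_t<f_t(j)$.
2. Round $t$ is clear, and $\sigma(\omega^{-t})>t$.
3. There are no heads through round $t-3$.

The first event has probability $pf_t(j)$ and is independent of $\omega^{-t}$. The second is implied by $B_t(\omega^{-t})\ne0$. Given the schedule, the third has probability $\pi_{t-3}$, which does not depend on the mark at $t$. The contribution of round $t$ to the second case of (5) is therefore
$$(1-\ell p)\,\mathbb E[\pi_{t-3}B_t\mid t\text{ unmarked}]=\mathbb E[\pi_{t-3}B_t],$$
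since $B_t=0$ when $t$ is marked. This proves the first claim.

The same computation for $G(j)^2$ proves the second, using $B_t^2\le2f_t(j)B_t$ and $r^2=O(\epsilon^{-1.8})$. ∎

Put $\bar y_t=\langle x,y_t\rangle$ and $\bar Y_t=\sum_{t'\le t}\bar y_{t'}$, and let
$$\Delta=\epsilon^{-3/4},\qquad\Lambda=\frac{\ln(1/\epsilon)}{50\epsilon}.$$
Call an arm $j$ *likely* if $x(j)\ge\epsilon^{0.02}$. Call $\omega$ *balanced* if $|Y_t(j)-\bar Y_t|\le\Delta$ for every likely $j$ and every $t$ with $\bar Y_t\le\Lambda$. Let $\upsilon$ be the probability that $\omega$ is not balanced. The next lemma shows that imbalance helps the learner.

**Lemma 3.4.** $\mathbb E\langle x,G\rangle\ge-1+\epsilon^{-0.18}\upsilon$.

*Proof.* By Lemma 3.3, $\mathbb E\langle x,G\rangle\ge\mathbb E[\bar Y_\tau-X_\tau]$. Fix $\omega$, and let $\bar\pi_t$ be the mean of $\pi_t$ over $i\sim x$. Then
$$\mathbb E[\bar Y_\tau-X_\tau\mid\omega]=\sum_t\bar\pi_{t-1}\bar y_t-\frac{1-\bar\pi_\infty}\epsilon.$$
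Put $d_t(k)=\epsilon'(Y_t(k)-\bar Y_t)$, which has mean zero under $x$. We have $\bar\pi_t\ge e^{-\epsilon'\bar Y_t}+\Gamma_t$, where
$$\Gamma_t=e^{-\epsilon'\bar Y_t}\sum_kx(k)\big(e^{-d_t(k)}-1+d_t(k)\big).$$
Every summand is nonnegative. Also $\sum_te^{-\epsilon'\bar Y_{t-1}}\bar y_t\ge(1-e^{-\epsilon'\bar Y_\infty})/\epsilon'$ and $1/\epsilon-1/\epsilon'\le1$. Therefore
$$\mathbb E[\bar Y_\tau-X_\tau\mid\omega]\ge-1+\sum_t\Gamma_{t-1}\bar y_t.$$

Suppose that balance first fails in round $t_2$, for the arm $j$. Let $t_1<t_2$ be the last round in which $|Y_t(j)-\bar Y_t|\le\Delta/2$. This deviation changes by at most $\min\{1,\bar y_t/x(j)\}$ in round $t$. Hence
$$\sum_{t=t_1+2}^{t_2}\bar y_t\ge\epsilon^{0.02}(\Delta/2-1).$$
For these rounds, $\epsilon\Delta/2\le|d_{t-1}(j)|\le1$. Since $e^{-d}-1+d\ge d^2/3$ on $[-1,1]$, we get $\Gamma_{t-1}\ge e^{-\epsilon'\Lambda}\epsilon^{0.02}(\epsilon\Delta)^2/12$. Thus $\sum_t\Gamma_{t-1}\bar y_t=\Omega(\epsilon^{2.06}\Delta^3)=\Omega(\epsilon^{-0.19})$, which is at least $\epsilon^{-0.18}$. ∎

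Now suppose that $\omega$ is balanced and $i,j$ are likely. If $\bar Y_t$ ever exceeds $\Lambda$, then $X_t\ge\Lambda-1-\Delta$ by that time. Consequently,
$$|X_t-Y_t|\le2\Delta\quad\text{whenever }X_t\le\Lambda/2.\tag{10}$$
We show next that almost all loss of $j$ is then fully claimed.

**Lemma 3.5.** *Let $\omega$ be balanced, let $i,j$ be likely, and put $X^\circ=\min\{X_\infty,\Lambda/2\}$. For an absolute constant $c>0$,*
$$\int_0^{X^\circ}e^{-\epsilon z}\,\mathbf 1[W(z,z)<1]\,dz=O\big(\epsilon^{c-1}+\mathbb E[Z\mid\omega,i]\big).$$

*Proof.* We may assume $X^\circ>\epsilon^{-0.9}$. The dyadic ranges $J$ of clock values form a binary tree of depth $N$. To the node $J$ we attach the interval $I=\{s\in(0,X^\circ]:\kappa^*(s)\in J\}$. Its children split $I$ into a left part $I^-$ and a right part $I^+$. Put $q_I=|I^-||I^+|/|I|^2$.

An internal node is *active* if $\epsilon^{-0.83}<|I|\le\epsilon^{-0.9}$. It is *usable* if, in addition, $|I^+|\ge16\epsilon^{-0.8}$. For a usable node, let $\theta_I$ be the symmetric tent function of height $|I^-|/|I|$ supported on the middle half of $I^+$. Its mean on $I$ is $q_I/4$, and its Lipschitz constant is $4(1/|I^+|-1/|I|)$. For other nodes put $\theta_I=0$.

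*Step 1: $W(z,z)\ge\beta\sum_I\theta_I(z)$ for $z\le X^\circ-\epsilon^{-0.9}$.*

Let $\theta_I(z)>0$, and write $I^+=(a,b]$. Then $b<X^\circ$, so $b=X_t$ for the last round $t$ with $\kappa(t)\le\max J$. Choose the scale $S\in(|I^+|/16,|I^+|/8]$, and consider
$$s\in\big(a+S-\min\{|I^-|,S\},\ a+S\big].$$
We have $s-S\in I^-$ and $s\in I^+$. So $J$ is the range that defines $Q_S(s)$, and (10) gives $|Q_S(s)-b|\le2\Delta\le S$.

Both $z-s$ and $Q_S(s)-z$ then lie in $[S,13S]$. These values of $s$ contribute $\beta\min\{|I^-|/S,1\}\ge\beta\theta_I(z)$ to $W(z,z)$. Different nodes use different pairs $(S,s)$, since the pair determines $J$.

*Step 2: most paths branch often.*

Choose $z$ uniformly in $(0,X^\circ]$. Let $I_0\supseteq\dots\supseteq I_N$ be the intervals containing it, and write $q_h=q_{I_h}$. The active levels are consecutive. We have
$$\mathbb E\Big[\sqrt{|I_h|/|I_{h+1}|}\ \Big|\ I_h\Big]=\sqrt{|I_h^-|/|I_h|}+\sqrt{|I_h^+|/|I_h|}=\sqrt{1+2\sqrt{q_h}}\le e^{\sqrt{q_h}}.$$
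So the product of $\sqrt{|I_h|/|I_{h+1}|}\,e^{-\sqrt{q_h}}$ over the active levels has mean at most one. It exceeds $\epsilon^{-0.01}$ with probability at most $\epsilon^{0.01}$. Also, the probability that some ratio $|I_{h+1}|/|I_h|$ is below $\epsilon^{0.03}$ is at most $N\epsilon^{0.03}$.

Suppose that neither event occurs and that $|I_N|\le\epsilon^{-0.83}$. Then the active levels take the length from at least $\epsilon^{-0.87}$ to at most $\epsilon^{-0.83}$. Hence $\sum_{\rm active}\sqrt{q_h}\ge0.01\ln(1/\epsilon)\ge n/400$. By Cauchy–Schwarz and $N\le8n$,
$$\sum_{\rm active}q_h\ge10^{-7}n.\tag{11}$$

*Step 3: branching produces coverage.*

Put $\Theta_h=\sum_{k<h}\theta_{I_k}$, and let $\bar\Theta_h$ be its mean on $I_h$. Only ancestors with $I_{k+1}=I_k^+$ contribute on $I_h$. Their Lipschitz constants telescope to at most $4/|I_h|$. Thus $\Theta_h$ varies by at most $4$ on $I_h$.

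Condition on an active $I_h$. The increment $\xi=\bar\Theta_{h+1}-\bar\Theta_h$ takes two values, one for each child, which differ by at most $5$. Its mean is $q_h/4$ if the node is usable, and zero otherwise. Hence $|\xi|\le6$ and $\mathbb E\xi^2\le26q_h$. An active node that is not usable has $q_h\le16\epsilon^{0.03}$. With $\alpha=1/208$, both cases give
$$\mathbb E\,e^{-\alpha\xi}\le1-\alpha\,\mathbb E\xi+26\alpha^2q_h\le\exp(-\alpha q_h/8+\epsilon^{0.03}).$$

Let $h^*$ be the level following the last active one, or $0$ if none is active. Since $N\epsilon^{0.03}\le1$,
$$\mathbb E\exp\Big(-\alpha\bar\Theta_{h^*}+\frac\alpha8\sum_{\rm active}q_h\Big)\le e.$$
So the probability that (11) holds while $\bar\Theta_{h^*}<10^{-7}n/16$ is $e^{-\Omega(n)}$. If $\bar\Theta_{h^*}\ge10^{-7}n/16$ and $z\le X^\circ-\epsilon^{-0.9}$, Step 1 gives
$$W(z,z)\ge\beta(10^{-7}n/16-4)\ge1.$$
Therefore, outside the leaves longer than $\epsilon^{-0.83}$, the set $\{z:W(z,z)<1\}$ has measure at most
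$$\epsilon^{-0.9}+\Lambda\big(\epsilon^{0.01}+N\epsilon^{0.03}+e^{-\Omega(n)}\big)=O(\epsilon^{c-1}).$$

*Step 4: long leaves.*

A leaf $(a,b]$ corresponds to one cell. For $z\le X^\circ$, we have $\Pr[X_\tau\ge z\mid\omega,i]\ge e^{-\epsilon'z}\ge e^{-\epsilon z}/2$. If $b-a>\epsilon^{-0.83}$, the cell contributes at least
$$\frac12\int_{a+\epsilon^{-1/2}}^be^{-\epsilon z}\,dz=\Omega\Big(\int_a^be^{-\epsilon z}\,dz\Big)$$
to $\mathbb E[Z\mid\omega,i]$. ∎

**Lemma 3.6.** *For every likely arm $j$,*
$$\mathbb E\,G(j)^2=O\Big(\frac1{n\epsilon^2}+\frac{\mathbb EZ}p+\frac{n^2\upsilon}{p^2}\Big).$$

*Proof.* By (2), terms of the form $\epsilon^{c}n^2\ell/p^2$ with $c>0$ are absorbed in $1/(n\epsilon^2)$. By (8), this covers the event that $i$ is not likely, which has probability at most $\ell\epsilon^{0.02}$. For likely $i$, we bound the quantity $V$ of Lemma 3.3.

Put $Y^+=(Y_\infty-n^2/p)_+$. Observation 2.1 gives $\Pr[Y_\infty>z]\le e^{-pz/10}$, so $\mathbb EY^+\le1$. By (8), we always have
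$$V=O(\epsilon^{-2}+Y_\infty/p)=O(n^2/p^2+Y^+/p).$$
This handles unbalanced schedules.

Let $\omega$ be balanced. Rounds with $X_t>\Lambda/2$ have $\pi_{t-3}\le2\epsilon^{0.01}$. Since $\sum_{t\ge t'}\pi_{t-1}y_t(i)\le\pi_{t'-1}/\epsilon$, they contribute $O(\epsilon^{0.01}n^2/p^2+Y^+/p)$ to $V$.

In the remaining rounds, (10) shows that the two arguments of $r$ in (4) differ by $O(\Delta)$. By Lemma 3.2(b), moving them to the diagonal changes first derivatives by $O(\epsilon^{0.05})$. Put $u(s)=\mathbf 1[W(s,s)<1]$. On the diagonal, $\partial_1r-1=\rho'-(1+\partial_2r)$. Cauchy–Schwarz and Lemma 3.2(c) now give
$$\frac{A_t^2}{y_t(i)}\le\int_{X_{t-1}}^{X_t}\big(\partial_1r(s,Y_{t+2})-1\big)^2ds\le\int_{X_{t-1}}^{X_t}O\big(\rho'(s)^2+u(s)+\epsilon^{0.05}\big)\,ds,$$
$$B_t=\int_{Y_{t-1}}^{Y_t}\big(1+\partial_2r(X_{t-3},s)\big)\,ds\le\int_{Y_{t-1}}^{Y_t}\big(u(s)+O(\epsilon^{0.05})\big)\,ds.$$
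In both integrals $s\le X^\circ+2\Delta$, and the accompanying weight $\pi_{t-1}$ or $\pi_{t-3}$ is at most $2e^{-\epsilon s}$. By Lemmas 3.2(d) and 3.5, these rounds contribute
$$O\Big(\frac1{n\epsilon^2}\Big)+\frac1p\,O\big(\epsilon^{c-1}+\mathbb E[Z\mid\omega,i]+\epsilon^{-0.95}+\Delta\big).$$
Take expectations and apply (2). ∎

We can now add up the runs.

**Lemma 3.7.** *In every fixed game, with $\Sigma=\sum_jF(j)$, we have $\mathbb E\mathcal R\le1+\epsilon\,\mathbb E\mathcal X+p\Sigma$ and*
$$\mathbb E\mathcal X\le\min_jF(j)+\tfrac12\mathbb E\mathcal Z+O\big(\mathbb E\mathcal R+\epsilon L+\epsilon\Sigma/\ell^2\big).$$

*Proof.* The first claim counts heads and successful probes.

The vector $g_e$ has at most one nonzero entry. By (8), (2) and the definition of $\mathcal K$,
$$\eta\sqrt{x_{e+1}(j)}\,|g_e(j)|=O\big(\eta\ell/(p\sqrt\epsilon)\big)\le\epsilon^{0.4}.$$
So Lemma 2.2 applies, and $\eta^2v_e\le\epsilon^{0.8}$. Its first claim yields $\sqrt{x_{e+1}(j)}\le\sqrt{x_e(j)}+2\epsilon^{0.4}$.

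Condition on all of $\omega$ and on the first $e$ runs. This fixes $G_e$, $x_e$ and $x_{e+1}$. By (6), the conditional mean of $g_e$ is $G_e$, and that of $v_e$ is at most
$$e^3\sum_j\big(\sqrt{x_e(j)}+2\epsilon^{0.4}\big)G_e(j)^2.$$

Now condition only on the past of run $e$, as in the preceding lemmas. Arms that are not likely contribute $O(\ell\epsilon^{0.01}/p^2)$ to this sum. For the others, use Lemma 3.6 and $\sum_j\sqrt{x_e(j)}\le\sqrt\ell$. We obtain
$$6\eta\,\mathbb Ev_e\le O(1)+O\Big(\frac{n\epsilon^2}p\Big)\mathbb EZ+O\Big(\frac{n^3\epsilon^2}{p^2}\Big)\upsilon\le O(1)+\tfrac12\mathbb EZ+\epsilon^{-0.18}\upsilon.$$
Lemma 3.4 cancels the last term:
$$\mathbb E\big[6\eta v_e-\langle x_e,g_e\rangle\big]\le O(1)+\tfrac12\mathbb EZ.$$
Since $2\sqrt\ell/\eta=2\epsilon L$, Lemma 2.2 gives, for every $u\in\mathcal K$,
$$-\mathbb E\sum_e\langle u,g_e\rangle\le2\epsilon L+O(\mathbb E\mathcal R)+\tfrac12\mathbb E\mathcal Z.$$
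The intervals $[t_0,\tau+2]$ of different runs are disjoint. So Lemma 3.3 implies $\mathbb E\sum_eg_e(j)\le F(j)-\mathbb E\mathcal X$. To finish, take $u$ with mass $\epsilon/\ell^2$ on every arm except the best one. ∎

**Theorem 3.8.** *The expected cost of a stage with guess $L$ is at most*
$$\mathbb E\,\mathrm{OPT}_L+O(\epsilon L)=\mathbb E\,\mathrm{OPT}_L+O\big(\ell^{1/3}L^{2/3}/\ln^{1/3}L\big).$$

*Proof.* Average Lemma 3.7 over the survey, and use $\mathbb E\Sigma=O(\ell^2L)$ from Lemma 3.1(a). This gives $\mathbb E\mathcal R=O(\epsilon\,\mathbb E\mathcal X+\epsilon L)$ and
$$\mathbb E\mathcal X\le\mathbb E\min_jF(j)+\tfrac12\mathbb E\mathcal Z+O(\epsilon\,\mathbb E\mathcal X+\epsilon L).$$
Since $\mathcal Z\le\mathcal X$ and $\mathbb E\min_jF(j)=O(L)$, we get $\mathbb E\mathcal X=O(L)$. Substituting this back gives $\mathbb E\mathcal R=O(\epsilon L)$ and $\mathbb E[\mathcal X-\mathcal Z]\le\mathbb E\,\mathrm{OPT}_L+O(\epsilon L)$. Apply Lemma 3.1(b). ∎

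Theorem 1.1 follows by doubling $L$; see Appendix B.

## 4 Lower Bound: Proof of Theorem 1.2

The notation of this section is independent of Section 3. By scaling, let $D=1$. Write $T=2^n-1$, $L=T/m$ and $\sigma^2=(\ln m)/n\le(\ln2)/2$.

Let $\operatorname{par}(t)$ be $t$ with its lowest nonzero binary digit cleared. The multiscale walk is given by $w_0=0$ and $w_t=w_{\operatorname{par}(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$.

**Proposition 4.1** (Dekel et al., 2014, proofs of Lemma 3 and Corollary 1). *Suppose that a deterministic learner plays $i_t\in[\ell]$, observes $w_t-\delta\mathbf 1[i_t=j]$, and always makes fewer than $K$ switches in $T$ rounds. Let $P_j$ be the law of its observations, where $j=0$ means that no arm is special. Then*
$$\frac1\ell\sum_{j=1}^\ell d_{\rm TV}(P_0,P_j)\le\delta\sqrt{\frac{nK}{2\ell\sigma^2}}.$$

**Lemma 4.2.** *There are random losses $\lambda_t\in[0,1]^\ell$, $t\le T$, with $\mathbb E\lambda_t(i)\le1/m$, on which every bandit learner with unit switching costs has expected regret $\Omega((\ell\ln m)^{1/3}(L/n)^{2/3})$.*

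*Proof.* Let $V_t=\operatorname{Var}w_t\le\ln m$, and put
$$\mu_t=e^{w_t-V_t/2}/m,\qquad Z=\sum_t\mu_t\mathbf 1[\mu_t<1].$$
Gaussian tilting gives
$$\mathbb E\big[\mu_t\mathbf 1[\mu_t<1]\big]=\tfrac1m\Pr[\mathcal N(V_t/2,V_t)<\ln m]\ge\tfrac1{2m}.$$
If the $n$-bit expansions of $s$ and $t$ have a longest common prefix of length $a$, then $\operatorname{Cov}(w_s,w_t)\le a\sigma^2$. There are at most $4^n2^{-a}$ such pairs. Hence
$$\mathbb EZ^2\le m^{-2}4^n\sum_a2^{-a}e^{a\sigma^2}=O(L^2).$$
By the Paley–Zygmund inequality, $\Pr[Z\ge L/4]\ge c_0$ for an absolute $c_0>0$.

Set $K=\lceil(\ell\sigma^2L^2/n)^{1/3}\rceil$ and $\delta=c_0K/(8L)$. Since $L\ge\max\{n,\ell\}$, we have $K^3\le8\ell\sigma^2L^2/n$ and $\delta\le1$. Choose $i^*$ uniformly, and put
$$\lambda_t(i)=\min\{1,\ \mu_te^{-\delta\mathbf 1[i=i^*]}\}.$$
The loss $\lambda_t(i_t)$ is a function of the observation in Proposition 4.1.

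It suffices to consider deterministic learners. Let $E_j$ be the event that the learner makes at least $K$ switches or that
$$\sum_{t:\,i_t\ne j}\lambda_t(i_t)\mathbf 1[\lambda_t(i_t)<1]\ge L/8.$$
If no arm is special and $Z\ge L/4$, then $E_j$ fails for at most one $j$. The average over $j$ of its probability is then at least $c_0/2$.

The event $E_j$ is determined by the observations of a modified learner that keeps its arm forever instead of making its $K$-th switch. For this learner, the bound in Proposition 4.1 is at most $c_0/4$. Hence $\Pr[E_{i^*}]\ge c_0/4$.

The regret is always nonnegative. On $E_{i^*}$, it is at least $\min\{K,(1-e^{-\delta})L/8\}=\Omega(K)$. ∎

**Description of the MTS instance.** Let $k=\lfloor(m-3)/2\rfloor\ge m/6$. Take the uniform metric on $\{0,1\}\times\{0,1\}^k$, with initial state $(0,0^k)$. There are $T$ blocks, each with steps $a=0,\dots,k$. For block $t$, draw a uniform string $b_t\in\{0,1\}^k$.

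Throughout the block, a state $(v,u)$ costs $+\infty$ if $v\ne t\bmod2$. Otherwise it costs $0$ in step $0$, and $\mathbf 1[u_a\ne b_{t,a}]$ in step $a\ge1$.

**Description of the heuristics.** Draw $\lambda$ from Lemma 4.2. In block $t$, the heuristic $H_i$ stays at $(t\bmod2,u_t^i)$. The string $u^i_t$ is obtained by flipping each bit of $b_t$ independently with probability $\lambda_t(i)/4$.

Given $\lambda$, the expected cost of $H_i$ is $T+\frac k4\sum_t\lambda_t(i)$. Thus $T\le\mathrm{OPT}\le mT$ always, and $\mathbb E\,\mathrm{OPT}\le2T$.

*Proof of Theorem 1.2.* Answers from different heuristics are at least $m-1\ge2(k+1)$ steps apart. They therefore never occur in the same block or in adjacent blocks. Call a block *silent* if it contains no answer.

A bandit learner can simulate the MTS algorithm. At the first answer in block $t$, it plays the queried index $i_t$, learns $\lambda_t(i_t)$, and generates $u_t^{i_t}$. In a silent block it repeats its previous arm, initially arm 1. Each of its switches immediately follows a silent block.

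The MTS algorithm pays at least $1$ in step $0$ of every block. In step $a\ge1$, it pays at least $1$ whenever bit $a$ of its previous state is wrong, whether or not it moves. Given $\lambda$ and the past, this has probability at least $\lambda_t(i_t)/4$ if the block has already produced an answer. Otherwise it has probability $1/2\ge\lambda_t(i_t)/4+1/4$. Therefore
$$\mathbb E[\mathrm{ALG}]\ge T+\frac k4\,\mathbb E\Big[\sum_t\lambda_t(i_t)+\#\text{switches}\Big].$$
On the other hand, $\mathbb E\,\mathrm{OPT}\le T+\frac k4\,\mathbb E\min_i\sum_t\lambda_t(i)$. Lemma 4.2 gives
$$\mathbb E[\mathrm{ALG}-\mathrm{OPT}]=\Omega\big((\ell m\ln m)^{1/3}(T/n)^{2/3}\big).$$
Finally, $\mathbb E[\mathrm{OPT}^{2/3}]\le(2T)^{2/3}$, and $n=O(\ln\mathrm{OPT})$ always. So some realization of the input and the heuristics satisfies the claimed bound. ∎

## A Omitted Proofs from Sections 2 and 3

*Proof of Lemma 2.2.* Take scalars $x>0$, $w\ge0$ and $g$ with $\eta\sqrt x|g|\le1/2$. With $a=\sqrt x-\sqrt w$,
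$$(x-w)g-\frac{a^2}{\eta\sqrt x}=2a\sqrt x\,g-a^2\Big(g+\frac1{\eta\sqrt x}\Big)\le\frac{\eta x^{3/2}g^2}{1+\eta\sqrt x\,g}\le2\eta x^{3/2}g^2.$$
Hence, for every $w\in\mathcal K$,
$$|\langle g_e,x_{e+1}-w\rangle|\le\mathcal D(w,x_{e+1})/\eta+2\eta v_e.\tag{12}$$
Optimality in (3) gives
$$\eta\langle g_e,x_{e+2}-u\rangle\le\mathcal D(u,x_{e+1})-\mathcal D(u,x_{e+2})-\mathcal D(x_{e+2},x_{e+1}).$$
Adding $\eta$ times (12) with $w=x_{e+2}$, we get
$$\eta\langle g_e,x_{e+1}-u\rangle\le\mathcal D(u,x_{e+1})-\mathcal D(u,x_{e+2})+2\eta^2v_e.\tag{13}$$
The choice $u=x_{e+1}$ proves the first claim. Using this claim in (12) with $w=x_e$ gives $\langle g_e,x_e-x_{e+1}\rangle\le2\eta(v_{e-1}+v_e)$, where $v_0=0$. Add (13) divided by $\eta$, sum over $e$, and use $\mathcal D(u,x_2)\le2\sqrt\ell$. ∎

*Proof of Lemma 3.1.*

**Feedback.** Querying a heuristic throughout rounds $t-1$ and $t$ reveals its cost in round $t$. Executed probes are at least three rounds apart, so their queries do not conflict. A skipped probe has loss zero. This gives (F2) and the outcomes of the survey.

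Consider a round $t$ needed for (F1) or (F3). If it is within distance two of a survey probe, then $f_t=0$. Otherwise the required heuristic is queried in both $t-1$ and $t$. Indeed, representatives change only after survey probes, and the only mark of the learner that can be within distance two of $t$ is the probe of $j$ in (F3).

**The survey.** By Observation 2.1, except with probability $3\ell e^{-pL/4}$, every heuristic has the following properties, with costs measured within the stage:

1. It has at least $pL$ successes before its cost exceeds $21L$.
2. It stays alive while its cost is at most $25L$.
3. It is no longer alive when its cost exceeds $1001L$.

Let $K$ be the total cost paid by heuristics while they are alive. For $z\ge1000L$, each heuristic contributes more than $z+3$ with probability at most $e^{-pz/80}$. Thus $\mathbb EK^2=O(\ell^2L^2)$.

Next we bound the fallback's cost while $H_i$ is the alive heuristic of smallest index. Until the base is first taken from $H_i$, the fallback pays $O(1)$ per round, for an expected $O(1/p)$ rounds. Afterwards, each step cost of $H_i$ is charged at most $2U+1$ times. Here $U$ is the number of steps from that step to the end of the next survey probe of $H_i$, and $\mathbb EU=O(m/p)$ for every fixed step.

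Sum these charges over all $i$ and over the fixed set of steps in which the cost of $H_i$ has not yet exceeded $1001L$. The total, including the initial waits, has expectation $O(\ell Lm/p)\le L^2$. Under property 3, it bounds the fallback's cost.

Let $\mathcal E$ be the event that properties 1–3 hold and the fallback costs less than $2^N$. By Markov's inequality, $\Pr[\mathcal E^c]\le2L^{-3}$. Cauchy–Schwarz then gives
$$\mathbb E[K\mathbf 1_{\mathcal E^c}]=O(1).\tag{14}$$

**Part (a).** We always have $F(j)\le K$, which gives the first bound.

On $\mathcal E$, consider the last heuristic to reach $pL$ successes, or one that never does. It costs at most $21L$ in the stage. So $\mathrm{OPT}_L\le21L$, and the best heuristic of the stage stays alive. Therefore $\min_jF(j)\le\mathrm{OPT}_L\le21L$ on $\mathcal E$. Together with (14), this proves the other two bounds.

**Cost of the main solution.** The main solution pays $O(1)$ in any round. The start of the stage, the stops, and the changes of representative affect $O(\mathcal R+\ell)$ rounds. We charge these rounds separately.

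Consider the three rounds around any other executed probe. The main solution starts them at the state of the held heuristic. It pays $O(m)$ times that heuristic's cost in these rounds, and is back at its state at their end. In all remaining rounds, it pays exactly the cost of the held heuristic.

Its total cost is therefore at most $\mathcal X+O(\mathcal R+\ell+m\Psi)$, where $\Psi$ is the cost of alive heuristics within distance two of a mark of either schedule. A fixed round is this close to a mark with probability at most $10\ell p$. Property 3 and (14) give $\mathbb E\Psi=O(\ell^2pL+1)$. So the expected cost of the main solution is at most
$$\mathbb E\mathcal X+O(\mathbb E\mathcal R+\epsilon L).\tag{15}$$
In every round, it also pays at least the loss suffered by the learner.

**Part (b).** A step of the fallback costs at most $7D$, including a preceding change of base. Joining it, following it to the end of a phase, and returning thus costs at most $1+9D\le4$.

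Suppose that the main solution pays $C$ in a phase. This amount is independent of $\zeta$. The actual cost in the phase is at most $\min\{C,\zeta\}+4\cdot\mathbf 1[\zeta<C]$. With $C'=\min\{C,z_0\}$, its expectation is
$$\int_0^{C'}\big(1-\epsilon(e^{z/4}-1)\big)\,dz+4\epsilon(e^{C'/4}-1)=(1+\epsilon)C'\le(1+\epsilon)C-(C-z_0)_+.$$

On $\mathcal E$, the cap on the clock has no effect. All rounds of a cell except its first then lie in one phase, and different cells give different phases. Since $z_0+1\le\epsilon^{-1/2}$, the terms $(C-z_0)_+$ add up to at least $\mathcal Z$. Outside $\mathcal E$, we use $\mathcal Z\le K$ and (14). Combining this with (15) proves (b). ∎

## B Estimating the Baseline Online

*Proof of Theorem 1.1.* Run stages with guesses $L_0,2L_0,4L_0,\dots$, using fresh randomness in each. Theorem 3.8 applies conditionally on the past at the start of each stage. The values $\mathrm{OPT}_L$ add up to at most $\mathrm{OPT}$.

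Stage $2L$ is reached only if the overall best heuristic has at least $pL$ successful survey probes in stage $L$. Their expected number is at most $p\,\mathrm{OPT}$. So stage $2L$ is reached with probability at most $\mathrm{OPT}/L$.

Put $R(L)=\ell^{1/3}L^{2/3}/\ln^{1/3}L$. The regret is at most a constant times
$$R(L_0)+\sum_{L=L_0,2L_0,\dots}R(2L)\min\{1,\mathrm{OPT}/L\}=O\big(R(\max\{L_0,\mathrm{OPT}\})\big).$$
The equality holds because $R(2L)/R(L)\in[1.5,1.6]$, so the terms decay geometrically on both sides of $L=\mathrm{OPT}$.

Finally, restore the unit $2mD$. If $\mathrm{OPT}\le2mDL_0$, the regret is $D(\ell m)^{O(1)}$. Otherwise $\ln(\mathrm{OPT}/(2mD))=\Theta(\ln(2+\mathrm{OPT}/D))$, and the regret is
$$O\Big(mD\cdot R\Big(\frac{\mathrm{OPT}}{2mD}\Big)\Big)=O\left(\frac{(D\ell m)^{1/3}\,\mathrm{OPT}^{2/3}}{\ln^{1/3}(2+\mathrm{OPT}/D)}\right).\qquad∎$$
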